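\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite,booktabs,framed}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\usepackage[nameinlink]{cleveref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\err}{\mathrm{err}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{A Matrix-by-Matrix Gaussian Comparison for Hutchinson's Trace Estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We compare Hutchinson's trace estimator with the Gaussian estimator on the same positive semi-definite matrix. For every sample size and tolerance, its failure probability is at most a universal constant times the Gaussian one. This proves a conjecture of Chasapis, Liu and Tkocz. In the sub-Gaussian range of deviations the constant is one, and there is an additional exponential gain whose rate is optimal. As a result we obtain the exact sample-size criterion for every prescribed spectrum, once the sample size times the stable rank exceeds a constant multiple of $\log(1/\delta)$.
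\end{abstract}

\section{Introduction}

\subsection{Background}

Many matrices in scientific computing and machine learning are too large to store but cheap to apply to a vector. A typical example is the Hessian of a convex loss, whose trace measures the average curvature. Let $A$ be a non-zero symmetric positive semi-definite (PSD) matrix. Hutchinson~\cite{hutch} and Girard~\cite{girard} estimate its trace by
\begin{align}
\tr_{H^{(n)}}(A)\triangleq\frac1n\sum_{k=1}^n z_k^\top Az_k,\qquad
\tr_{G^{(n)}}(A)\triangleq\frac1n\sum_{k=1}^n g_k^\top Ag_k,
\end{align}
where the entries of the $z_k$ are independent uniform signs and those of the $g_k$ are independent standard Gaussians. The relative errors are $\err_{H^{(n)}}(A)\triangleq\tr_{H^{(n)}}(A)/\tr A-1$ and $\err_{G^{(n)}}(A)\triangleq\tr_{G^{(n)}}(A)/\tr A-1$.

The Gaussian error is a centered weighted sum of chi-square variables, determined by the spectrum. Signs give a smaller variance, but their error is discrete and depends on the eigenvectors, and a smaller variance does not imply a smaller failure probability. This leads to the following question.
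\begin{framed}
\begin{quote}
If $n$ Gaussian probes achieve relative error $\epsilon$ with confidence $1-\delta$ on a matrix $A$, do $n$ sign probes achieve it too?
\end{quote}
\end{framed}

\subsection{Related Work}

The first finite-sample guarantees are due to Avron and Toledo~\cite{AT}. Roosta-Khorasani and Ascher~\cite{RA} improved them to $n\geq6\epsilon^{-2}\log(2/\delta)$. Our starting point is the work of Skorski~\cite{Sk20}, which states the one-sample bound $\|\err\|_d\leq d-1$ and the tail bound $\exp(-n\epsilon^2/(2(1-8\epsilon/3)))$. These constants need correction: with one sample, the all-ones matrix of size $3$ has $\|\err\|_2^2=4/3$, and that of size $2$ has $|\err|=1$ surely. Cortinovis and Kressner~\cite{CK} proved sub-gamma bounds in terms of the off-diagonal part of $A$. Sk\'orski~\cite{Sk26} recently obtained the optimal sub-gamma parameters in the Hanson--Wright inequality, and sharp moments in rank one are studied in~\cite{ST}. These works control moments or moment generating functions, which leaves a loss in the tail probability. For Gaussian probes, extremal tail probabilities are known~\cite{RSA,Hallman}, by methods that do not apply to signs, as Hallman points out.

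The closest results are Rademacher--Gaussian comparisons for upper tails. Pinelis~\cite{Pinelis} proved one for orthogonal projections, with constant $2e^3/9$. In rank one the best constant is about $3.178$~\cite{BD}. Chasapis, Liu and Tkocz treated rank two and conjectured that one constant works for all PSD matrices~\cite[Section 4.2]{CLT}.

\section{Contribution}

\subsection{Summary}

\begin{itemize}
\item \textbf{Comparison for all parameters.} The even moments of Hutchinson's error are at most the Gaussian ones. Its two-sided tail is at most a universal constant times the Gaussian one.
\item \textbf{Exact accuracy.} In the sub-Gaussian range, each tail is at most the corresponding Gaussian tail. This is our main result. It applies even to a single probe when the stable rank is large, and it identifies the worst case for each spectrum.
\item \textbf{Techniques.} We run Lindeberg's replacement argument under an exponential tilt. The cubic test function comes from Eaton~\cite{Eaton} and Pinelis~\cite{Pinelis}. We split the tilted law into product measures as Bauerschmidt and Bodineau do~\cite{BB}. For high frequencies we adapt the symmetrization, multiplicative inequality and level-set integration of Bentkus and G\"otze~\cite{BG96,BG99}. The new ingredient is a Fourier decay estimate for tilted forms of arbitrary semi-definite matrices. It makes every error term smaller than the gain from the diagonal, however small that gain is.
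\end{itemize}

\subsection{Preliminaries}

For a random variable, $\|X\|_d\triangleq(\E|X|^d)^{1/d}$. \emph{Tilting} $X$ by $\theta$ means reweighting by $e^{\theta X}/\E e^{\theta X}$. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $\mathrm{sr}(A)\triangleq\|A\|_F^2/\|A\|^2$ is the \emph{stable rank}. We write $J_k$ for the $k\times k$ all-ones matrix and $\bar\Phi$ for the standard normal tail. The letters $z$ and $g$ denote uniform sign vectors and standard Gaussian vectors (or scalars). The constants $C,c>0$ and those in $O(\cdot)$ are absolute and may change between occurrences.

\subsection{Results}

\subsubsection{One-Shot Estimator}

\begin{theorem}[One-Sample Comparison]\label{thm:one}
Let $M\neq0$ be PSD, and let $Q=z^\top Mz-\tr M$ and $G=g^\top Mg-\tr M$.
\begin{enumerate}
\item[(a)] For every even $d\geq2$, $\|Q\|_d\leq\|G\|_d$.
\item[(b)] For every real $t$ and either sign, $\Pr[\pm Q\geq t]\leq C\Pr[G\geq t]$.
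\item[(c)] For every $0\leq\kappa<1/4$ there is $K\geq1$, depending only on $\kappa$, such that for either sign
\begin{align}\label{eq:main}
\Pr[\pm Q\geq t]\leq\exp\Big(-\kappa\,\frac{t^2\sum_iM_{ii}^2}{\|M\|_F^4}\Big)\Pr[\pm G\geq t]
\qquad\text{whenever}\quad K\|M\|\leq t\leq\frac{\|M\|_F^2}{K\|M\|}.
\end{align}
\end{enumerate}
\end{theorem}

For the Gram matrix of vectors $v_i$, part (b) gives $\Pr[\|\sum z_iv_i\|\geq u]\leq C\Pr[\|\sum g_iv_i\|\geq u]$ in every dimension. This is the conjecture of~\cite{CLT}.

The matrices $M=I_n\otimes J_k/k$, for which $\|M\|=1$, $\|M\|_F^2=n$ and $G\sim\chi_n^2-n$, show that part (c) is sharp.
\begin{itemize}
\item \emph{Both ends of the range are optimal up to $K$.} For $k=2$, $Q$ is a sum of $n$ signs. At $t=1$ and odd $n$ we have $\Pr[|Q|\geq1]=1>\Pr[|G|\geq1]$. At $t=n$ we have $\Pr[-Q\geq n]=2^{-n}>0=\Pr[-G\geq n]$.
\item \emph{No $\kappa>1/4$ works.} Take $t=u\sqrt{2n}$ and let $n\to\infty$. Then \eqref{eq:main} gives $\bar\Phi(u/\sqrt{1-1/k})\leq e^{-2\kappa u^2/k}\bar\Phi(u)$. Letting $u\to\infty$ forces $\kappa\leq k/(4(k-1))$ for every $k\geq2$.
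\end{itemize}

\subsubsection{Multiple-Sample Estimator}

\begin{theorem}[$n$-Sample Comparison]\label{thm:many}
Normalize $\tr A=1$. For all $n\geq1$, even $d\geq2$ and $\epsilon>0$,
\begin{gather}
\|\err_{H^{(n)}}(A)\|_d\leq\|\err_{G^{(n)}}(A)\|_d\leq\|A\|_F\,\|\chi_n^2/n-1\|_d,\label{eq:mom}\\
\Pr[|\err_{H^{(n)}}(A)|\geq\epsilon]\leq C\Pr[|\err_{G^{(n)}}(A)|\geq\epsilon].\label{eq:all}
\end{gather}
With $\kappa,K$ as above and $K\|A\|/n\leq\epsilon\leq\|A\|_F^2/(K\|A\|)$, the constant $C$ in \eqref{eq:all} can be replaced by
\[
\exp\Big(-\kappa n\epsilon^2\sum_iA_{ii}^2\big/\|A\|_F^4\Big)\leq1 .
\]
\end{theorem}

\begin{corollary}[Exact Sample Size for a Given Spectrum]\label{cor}
Let $p_G=\Pr[|\err_{G^{(n)}}(A)|\geq\epsilon]$. Let $p_H$ be the supremum of $\Pr[|\err_{H^{(n)}}(A')|\geq\epsilon]$ over PSD matrices $A'$ of any size with the same non-zero eigenvalues as $A$. Then $p_G\leq p_H\leq Cp_G$ always, and $p_H=p_G$ in the last range of \Cref{thm:many}. Moreover, there is an absolute constant $K'$ such that, if $0<\delta\leq1/2$ and $n\cdot\mathrm{sr}(A)\geq K'\log(1/\delta)$, then for every $\epsilon>0$
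\begin{align}
p_H\leq\delta\iff p_G\leq\delta .
\end{align}
\end{corollary}

\subsection{Numerical Comparison with Related Work}

\Cref{tab} compares sample sizes for a rank-one matrix with unknown eigenvector. The limits in the last row are those predicted by the central limit theorem. \Cref{cor} shows that the chi-square rule is also necessary and sufficient at finite $n$, uniformly in the dimension. We have not computed $C$, $K$ or $K'$, and the values produced by our proofs are large.

\begin{table}[h!]
\centering
\begin{tabular}{c|c|ccc}
\toprule
Source & Condition on $n$ & $\delta=0.05$ & $\delta=0.01$ & $\delta=0.001$\\
\midrule
\cite{RA} & $n\geq6\epsilon^{-2}\log(2/\delta)$ & 22.1 & 31.8 & 45.6\\
\cite{Sk26} & $n\geq4(1+\epsilon)\epsilon^{-2}\log(2/\delta)$ & 14.8 & 21.2 & 30.4\\
\textbf{this work} & $\Pr[|\chi_n^2/n-1|\geq\epsilon]\leq\delta$ and $n\geq K'\log(1/\delta)$ & 7.7 & 13.3 & 21.7\\
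\bottomrule
\end{tabular}
\bigskip
\caption{Sample-size conditions in rank one, and the limit of $\epsilon^2n$ as $\epsilon\to0$.}
\label{tab}
\end{table}

\section{Auxiliary Results}

\subsubsection{Matrix Theory}

The following is Ricard's inequality~\cite{Ricard}, applied to the conditional expectation onto diagonal matrices. The case $k=2$ is immediate.

\begin{lemma}[Removing the Diagonal]\label{lem:ricard}
If $M$ is PSD and $B=M-\diag M$, then $\tr|B|^k\leq\tr M^k$ for all $k\geq2$. In particular $\|B\|\leq\|M\|$.
\end{lemma}

\subsubsection{Quadratic Chaos}

Let $B\neq0$ be symmetric with zero diagonal.

\begin{lemma}[Eaton's Comparison~\cite{Eaton}]\label{lem:eaton}
If $F\geq0$ has a convex second derivative, then $\E F(z^\top Bz)\leq\E F(g^\top Bg)$.
\end{lemma}
\begin{proof}
The function $v\mapsto F(a+b\sqrt v)+F(a-b\sqrt v)$ is convex on $[0,\infty)$, so $\E F(a+bz_i)\leq\E F(a+bg_i)$ by Jensen's inequality. The form is affine in each coordinate, so we can replace the coordinates one at a time.
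\end{proof}

\begin{lemma}[G\"otze--Tikhomirov~\cite{GT}]\label{lem:BE}
For all real $u$, $\big|\Pr[z^\top Bz\geq u\sqrt2\|B\|_F]-\bar\Phi(u)\big|\leq C\|B\|/\|B\|_F$.
\end{lemma}

\subsubsection{Gaussian Quadratic Forms}

For symmetric $S$ with eigenvalues $\nu_j\in[-1,1]$, let $X_S=g^\top Sg-\tr S$. For $|\theta|<1/2$,
\begin{align}\label{eq:cgf}
\Lambda_S(\theta)\triangleq\log\E e^{\theta X_S}=\sum_j\Big(-\theta\nu_j-\frac12\log(1-2\theta\nu_j)\Big)=\sum_{k\geq2}\frac{2^{k-1}\tr S^k}{k}\,\theta^k .
\end{align}
After tilting by $\theta$, $X_S$ has the law of $\Lambda_S'(\theta)+\sum_j\frac{\nu_j}{1-2\theta\nu_j}(g_j^2-1)$, whose variance is $\Lambda_S''(\theta)$. Since $\Lambda_S(\theta)\leq\theta^2\|S\|_F^2/(1-2\theta)$ for $\theta\geq0$, Chernoff's method gives, for $t>0$,
\begin{align}\label{eq:bern}
\Pr[X_S\geq t]\leq\exp\Big(-\frac{t^2}{4\|S\|_F^2+4t}\Big).
\end{align}
By \Cref{lem:eaton}, the same bound holds for $z^\top Sz$ when $S$ has zero diagonal.

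\begin{lemma}[Density Bounds]\label{lem:dens}
Let $W=\sum_j\mu_j(g_j^2-1)$ have variance one and density $f_W$. Then $f_W\geq c$ on $[-\frac1{16},\frac1{16}]$. There is an absolute $c_0\in(0,0.1]$ such that, if all $\mu_j\geq-c_0$, then $f_W(y)\leq C/(1+|y|)$ for $y\geq-c_0$.
\end{lemma}
\begin{proof}
A sum of independent signed gamma variables is self-decomposable, hence unimodal~\cite{Yamazato}. From $\E W^4\leq15$ and H\"older's inequality, $\E W_+=\E W_-\geq1/8$. By Cauchy--Schwarz, $\Pr[\pm W\geq1/16]\geq1/256$. By Chebyshev's inequality, each of the intervals $\pm[1/16,32]$ has probability at least $3/1024$. Unimodality now gives the lower bound. It follows that a mode $y_0$ satisfies $|y_0|\leq C$. Unimodality also gives $f_W(y)\leq1/|y-y_0|$.

For the upper bound, pad with zeros and order $\mu_1\geq\mu_2\geq\cdots$ with $\mu_2\geq0$. Let $\tau=\sum_{j\geq3}\mu_j^2$. If $\tau=0$, polar coordinates show that $W+\mu_1+\mu_2$ is a mixture of exponential variables. Since $\mu_1+\mu_2\geq1/\sqrt2$, this gives
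\[
\Pr[-0.6\leq W\leq-0.4]>\Pr[-0.4\leq W\leq-0.2].
\]
By compactness in $(\mu_1,\mu_2)$ and weak convergence, this inequality persists for $\tau<\tau_0$, where $\tau_0>0$ is absolute. It forces $y_0<-0.2$, which proves the bound in this case.

Suppose $\tau\geq\tau_0$, and take $c_0^2\leq\tau_0/4$. Deleting any two terms from $\sum\mu_j^2$ leaves at least $\tau_0/2$. Hence $\sum_{i<j<k}\mu_i^2\mu_j^2\mu_k^2\geq c$, and
$|\E e^{\ii sW}|=\prod_j(1+4s^2\mu_j^2)^{-1/4}\leq(1+cs^6)^{-1/4}$.
So $f_W\leq C$, which together with $f_W(y)\leq1/|y-y_0|$ finishes the proof.
\end{proof}

In particular, if $\theta>0$ and $\Lambda_S'(\theta)=t>0$, then tilting gives, with $\sigma^2=\Lambda_S''(\theta)$ and $Z=e^{\Lambda_S(\theta)-\theta t}$,
\begin{align}\label{eq:lower}
\Pr[X_S\geq t]=Z\,\E\big[e^{-\theta\sigma W}\mathbf 1_{W\geq0}\big]\geq\frac{cZ}{1+\theta\sigma}.
\end{align}

\subsubsection{Fourier Inversion}

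\begin{lemma}[Smoothing]\label{lem:smooth}
Let $\theta,T>0$, $w=\theta+\ii s$ and $L(w)=\E e^{wX}$, with $L(\theta)<\infty$. Then
\[
\Big|\Pr[X\geq t]-\frac1{2\pi}\int_{-T}^TL(w)e^{-wt}\frac{ds}{w}\Big|\leq\frac CT\,e^{-\theta t}\int_{-T}^T|L(w)|\,ds .
\]
\end{lemma}
\begin{proof}
Let $\mu(dy)=e^{\theta y}\Pr[X-t\in dy]$ and $F(y)=e^{-\theta y}\mathbf 1_{y\geq0}$. Then $\Pr[X\geq t]=\int F\,d\mu$ and $\int e^{\ii sy}d\mu=L(w)e^{-wt}$. Fix an even Schwartz function $k$ with $\mathbf 1_{[-1/2,1/2]}\leq\hat k\leq\mathbf 1_{[-1,1]}$, and let $k_T(y)=Tk(Ty)$. We have
$\int F*k_T\,d\mu=\frac1{2\pi}\int\hat k(s/T)L(w)e^{-wt}\,ds/w$, which is within the allowed error of the stated integral.

Write $F(y)=\int\mathbf 1_{y\geq a}\,dF(a)$, where $dF$ has total variation $2$. Convolution with $k_T$ changes $\mathbf 1_{y\geq a}$ by at most $C(1+T|y-a|)^{-2}$. Thus $\int|F-F*k_T|\,d\mu\leq C\sup_a\mu([a,a+1/T])$. Esseen's concentration inequality~\cite{Esseen} bounds this supremum by $CT^{-1}\int_{-T}^T|\int e^{\ii sy}d\mu|\,ds$.
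\end{proof}

\section{Proofs}

\subsection{Proof of \Cref{thm:one}}

By scaling, assume $\|M\|=1$. Let $B=M-\diag M$, so that $Q=z^\top Bz$ and $G=X_M$. If $B=0$, then $Q=0$ and the claims are immediate, using $\Pr[G\geq0]\geq c$. So assume $B\neq0$.

\subsubsection{Bounding Moments}

By \Cref{lem:eaton}, $\E Q^d\leq\E X_B^d$ for even $d$. By \eqref{eq:cgf} and \Cref{lem:ricard}, each cumulant of $X_B$ is bounded in absolute value by that of $G$. Moments are polynomials in the cumulants with non-negative coefficients, which proves (a).

\subsubsection{Comparing Tails at Every Threshold}

For $t\leq0$, \Cref{lem:dens} gives $\Pr[G\geq t]\geq c$. For $t>0$, choose $\theta\in(0,1/2)$ with $\Lambda_M'(\theta)=t$, and put $\sigma^2=\Lambda_M''(\theta)$ and $Z=e^{\Lambda_M(\theta)-\theta t}$. Let $S=\pm B$. By \Cref{lem:ricard}, the power series $D=\Lambda_M-\Lambda_S$ has non-negative coefficients. Hence
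\[
\Lambda_S(\theta)\leq\Lambda_M(\theta),\qquad b\triangleq t-\Lambda_S'(\theta)=D'(\theta)\geq0,\qquad\sigma_S^2\triangleq\Lambda_S''(\theta)\leq\sigma^2 .
\]
Let $f(u)=(1+u)_+^3e^{-u}$, and let $W$ be the standardized tilt of $X_S$. We claim that
\begin{align}\label{eq:cubic}
\Pr[\pm Q\geq t]\leq\E(1+\theta(X_S-t))_+^3\leq Z\,\E f(\theta\sigma_SW-\theta b)\leq\frac{CZ}{1+\theta\sigma_S+\theta b}.
\end{align}
The first step is \Cref{lem:eaton} and the second is tilting. For the third, note that $f$ is bounded, integrable and supported on $[-1,\infty)$. If $\theta\sigma_S<1/c_0$, Chebyshev's inequality suffices. Otherwise the coefficients of $W$ are at least $-1/(2\theta\sigma_S)\geq-c_0$. Then \Cref{lem:dens} bounds the density of $\theta\sigma_SW$ at $y\geq\theta b-1$ by $C/(\theta\sigma_S+|y|)$, which proves \eqref{eq:cubic}.

By \eqref{eq:lower}, it remains to show that $\theta\sigma\leq C(1+\theta\sigma_S+\theta b)$. We may assume $\theta\sigma\geq1$. Let $u\in[\theta-1/\sigma,\theta]$. Each eigenvalue $\lambda$ of $M$ satisfies $\lambda/(1-2\theta\lambda)\leq\sigma/\sqrt2$, so $1-2u\lambda\leq(1+\sqrt2)(1-2\theta\lambda)$. Therefore $\Lambda_M''(u)\geq\sigma^2/6$. Also $\Lambda_S''(u)\leq4\sigma_S^2$, because $1-2\theta\nu\leq2(1-2u\nu)$ for $|\nu|\leq1$. Integrating $D''$ over this interval gives
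\[
b\geq\sigma/6-4\sigma_S^2/\sigma\geq\sigma/6-4\sigma_S ,
\]
which proves (b).

\subsubsection{Reduction to a Saddle Point}

We turn to (c). From now on $M$ may be positive or negative semi-definite, so it suffices to treat the upper tail. Delete zero rows, let $m$ be the size of $M$, and put
\[
a_i=|M_{ii}|,\quad\rho_i=\sum_jM_{ij}^2,\quad r=\sum_i\rho_i,\quad\eta=\sum_ia_i^2,\quad h=\eta/r\in(0,1],\quad q(x)=x^\top Mx-\tr M.
\]
Semi-definiteness gives $\rho_i\leq a_i\leq1$, $M_{ij}^2\leq a_ia_j$ and $\|B\|\leq1$. Fix $\alpha\in(4\kappa,1)$. We will choose constants $\Gamma$, $h_0$ and $K$ in this order, depending only on $\alpha$ and $\kappa$. The symbol $o(1)$ denotes a quantity that tends to zero as $K\to\infty$, uniformly over $M$ and $K\leq t\leq r/K$. Note that $r\geq K^2$.

By \eqref{eq:cgf}, $\Lambda_M''(w)=2r(1+O(|w|))$ and $\Lambda_M'''(w)=O(r)$ for complex $|w|\leq1/4$. So $\Lambda_M'(\theta)=t$ has a solution $\theta>0$, and with $\sigma,Z$ as before,
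\begin{align}\label{eq:saddle}
\theta=(1+o(1))\frac t{2r},\qquad\sigma^2=(2+o(1))r,\qquad Z=\exp\Big(-(1+o(1))\frac{t^2}{4r}\Big).
\end{align}
In particular $\theta=o(1)$ and $1/(\theta r)=o(1)$. We may assume $\theta\leq1/640$ and $r\geq384$.

Write $w=\theta+\ii s$ and $L_X(w)=\E e^{wX}$. The tilted characteristic function $\varphi(s)=L_G(w)e^{-wt}/Z$ of $G-t$ satisfies
\begin{align}\label{eq:phi}
\varphi(s)=e^{-\sigma^2s^2/2+O(r|s|^3)}\quad(|s|\leq1/8),\qquad|\varphi(s)|\leq(1+s^2)^{-r/4}\quad(s\in\mathbb R).
\end{align}
The second bound uses $1+uv\geq(1+u)^v$ for $u\geq0$ and $v\in[0,1]$. By dominated convergence after rescaling $s$, the tilted density is at most $\frac1{2\pi}\int|\varphi|=(1+o(1))/(\sqrt{2\pi}\sigma)$. Hence
\begin{align}\label{eq:upper}
\Pr[G\geq t]\leq(1+o(1))\frac{Z}{\sqrt{2\pi}\,\theta\sigma}.
\end{align}

\subsubsection{Bounding Characteristic Functions}

Let $p_0=10^{-4}$ and $c_1=10^{-10}$. Until the last step of the proof, assume $h\leq h_0$, where $h_0\leq c_1/2$. Define
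\[
T=\frac{p_0}h\geq h^{-1/2},\qquad U(s)=r\max\Big\{1,\min\Big\{|s|,\frac1{h|s|}\Big\}\Big\},\qquad\psi(s)=e^{-c_1rs^2}+U(s)^{-6},
\]
with $U(0)=r$. Let $V_0=\{i:a_i\leq20h\}$. Then $\sum_{i\notin V_0}\rho_i\leq\eta/(20h)=r/20$. Call $V\subseteq V_0$ \emph{large} if $\sum_{i\notin V}\rho_i\leq r/5$. Let $z_R$ be $z$ with the coordinates outside $R$ set to zero.

\begin{lemma}[Random Subforms]\label{lem:sub}
Let $V$ be large and $|s|\leq T$. There is $p\in(0,p_0]$ such that, if $R$ contains each element of $V$ independently with probability $p$, then
\[
\E_R\sup_{\ell\in\mathbb R^m}\big|\E_z\exp(\ii s\,z_R^\top Mz_R+\ii\ell^\top z_R)\big|\leq C\psi(s).
\]
\end{lemma}
\begin{proof}
We may assume $s>0$. Write $U=U(s)$ and take $p=p_0\min\{1,U^{1/4}/(s\sqrt r)\}$. Since $sh\leq r/U$ and $r\leq U$,
\begin{align}\label{eq:p}
ps^2h\leq U^{-1/4},\qquad p^2s^2r\leq U^{1/2}.
\end{align}
The squares of the off-diagonal entries in $V\times V$ sum to at least $r-2r/5-\eta\geq r/2$. Averaging over partitions gives $V=V_1\sqcup V_2$ such that the block $N=M_{V_2,V_1}$ has $\|N\|_F^2\geq r/8$. We have $\|N\|\leq1$. The absolute entries of $N$ and the squared norms of its rows and columns are at most $20h$.

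Apply Cauchy--Schwarz in the signs indexed by $V_2$. This introduces an independent copy $z'$ of the signs indexed by $V_1$, and bounds the squared supremum by $\E_{z,z'}\prod_{j\in R\cap V_2}|\cos X_j|$. Here $X=4sN\zeta$ and $\zeta_i=\mathbf 1_{i\in R}(z_i-z_i')/2$. The $\zeta_i$ are independent and take each of the values $\pm1$ with probability $p/4$. Average over $R$ and use $|\cos u|\leq1-\frac12\sin^2u$. The square of the left side of the lemma is then at most $\E\exp(-\frac p2\sum_j\sin^2X_j)$.

Let $X'=\sqrt{2p}\,sN^\top g$. We claim that for both $Y=X$ and $Y=X'$,
\begin{align}\label{eq:trunc}
\E\exp\Big(-\frac p2\sum_j\sin^2Y_j\Big)\leq e\,\E\exp\Big(-\frac p4\|Y\|^2\Big)+CU^{-12}.
\end{align}
By \eqref{eq:p}, the variances $v_j$ of the $Y_j$ satisfy $v_j\leq CU^{-1/4}$ and $p\sum v_j\leq CU^{1/2}$. Each $Y_j$ is either centered Gaussian or a sum of independent symmetric terms bounded by $80sh\leq80p_0$. Put $\lambda=13\log U$, so that $e^{80p_0\lambda}\leq U^{1/8}$. In both cases
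\[
\E\cosh(\lambda Y_j)\leq\exp(v_j\lambda^2U^{1/8}/2)\leq1+Cv_j\lambda^2U^{1/8}.
\]
Let $E=\frac p4\sum_jY_j^2\mathbf 1_{|Y_j|>1}$. Since $u^2\mathbf 1_{|u|>1}\leq(\cosh\lambda u-1)/(\cosh\lambda-1)$, we get $\Pr[E>1]\leq\E E\leq C\lambda^2U^{5/8-13}\leq CU^{-12}$. On the event $E\leq1$, use $\sin^2u\geq u^2/2$ for $|u|\leq1$. This proves \eqref{eq:trunc}.

The two cases are linked by
\[
\E e^{-p\|X\|^2/4}=\E e^{\ii\sqrt{8p}\,s\,g^\top N\zeta}=\E\prod_i(1-p\sin^2X_i')\leq\E\exp\Big(-\frac p2\sum_i\sin^2X_i'\Big).
\]
After applying \eqref{eq:trunc} twice, it remains to bound
\[
\E e^{-p\|X'\|^2/4}=\det(I+p^2s^2NN^\top)^{-1/2}\leq(1+p^2s^2)^{-r/16}.
\]
If $p=p_0$, then $s\leq1$ and this is at most $e^{-p_0^2rs^2/32}$. Otherwise $p^2s^2=p_0^2\sqrt U/r$, and $r\geq384$ gives the bound $(1+p_0^2\sqrt U/384)^{-24}\leq CU^{-12}$. Taking square roots finishes the proof.
\end{proof}

\begin{lemma}[Decay under Tilting]\label{lem:tilt}
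Let $x$ have independent coordinates, each a uniform sign or a standard Gaussian, except that one coordinate may be identically zero. For $|s|\leq T$ and $b\in\mathbb C^m$,
\begin{align}\label{eq:decay}
|\E e^{wq(x)+b^\top x}|\leq C\psi(s)\,e^{2\|\operatorname{Re}b\|^2}\,\E e^{\theta q(x)}.
\end{align}
Moreover, whenever $|s-s'|\leq T$,
\begin{align}\label{eq:mult}
|L_Q(\theta+\ii s)L_Q(\theta+\ii s')|\leq C\psi(s-s')L_Q(\theta)^2 .
\end{align}
\end{lemma}
\begin{proof}
Let $P=2\theta(M+I)$, so $0\preceq P\preceq4\theta I$. Let $\nu$ be the law of $x$ reweighted by $e^{-\theta\|x\|^2}$. It is a product measure in which the Gaussian coordinates have variance $1/(1+2\theta)$ and the others are unchanged. Let $\nu_\xi$ be $\nu$ reweighted by $e^{\xi^\top x}$. In this proof, $x$ follows the tilted law, which is proportional to $e^{x^\top Px/2}\nu(dx)$. Put $y=P^{1/2}x+g$ with $g$ independent of $x$, and $\xi=P^{1/2}y$. Given $y$, the vector $x$ has the product law $\nu_\xi$.

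\emph{The field $\xi$ is small.} Reweight the joint law by $e^{\beta^\top x}$, for a real vector $\beta$. Then $x$ has conditional law $\nu_{\xi+\beta}$, and $y$ has density proportional to $\exp(-\|y\|^2/2+\sum_ik_i(\xi_i+\beta_i))$. Here $k_i$ is the log-MGF of the $i$-th factor of $\nu$, so $0\leq k_i''\leq1$. The negative logarithm of this density has Hessian at least $(1-4\theta)I$. The Brascamp--Lieb inequality~\cite{BL} therefore gives $\operatorname{Var}f(y)\leq(1-4\theta)^{-1}\E\|\nabla f\|^2$. The map $y\mapsto\E[x\mid y]$ is $2\sqrt\theta$-Lipschitz, so
\[
\operatorname{Cov}(x)\preceq I+\frac{4\theta}{1-4\theta}I\preceq2I\qquad\text{for every }\beta .
\]
These covariances are the Hessians of $\beta\mapsto\log\E e^{\beta^\top x}$. The tilted law is symmetric, so $\E e^{\beta^\top x}\leq e^{\|\beta\|^2}$. As $\xi=Px+P^{1/2}g$, it follows that $\E e^{u^\top\xi}\leq e^{4\theta\|u\|^2}$.

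Let $D$ be diagonal with entries $\mathbf 1_{i\in V_0}\rho_i/(20h)\leq1$. With a fresh Gaussian vector $g$,
\[
\E e^{\xi^\top D\xi/2}=\E e^{g^\top D^{1/2}\xi}\leq\E e^{4\theta g^\top Dg}\leq e^{8\theta\tr D}\leq e^{r/(1600h)}.
\]
So the event $\mathcal B=\{\sum_{i\in V_0}\rho_i\xi_i^2>r/20\}$ has probability at most $e^{-r/(1600h)}$. Since $U\leq r/h$, any bound of the form $e^{-cr/h}$ is at most $C\psi(s)$.

\emph{Proof of \eqref{eq:decay}.} Let $\beta=\operatorname{Re}b$. If $\|\beta\|^2>r/(400h)$, the bound $\E e^{\beta^\top x}\leq e^{2\|\beta\|^2}e^{-r/(400h)}$ suffices. Otherwise write
\[
\E e^{\ii sq(x)+b^\top x}=\E_y\Big[\E[e^{\beta^\top x}\mid y]\int e^{\ii sq(x)+\ii(\operatorname{Im}b)^\top x}\,\nu_{\xi+\beta}(dx)\Big].
\]
By Cauchy--Schwarz, $\mathcal B$ contributes at most $e^{2\|\beta\|^2}\Pr[\mathcal B]^{1/2}$. Outside $\mathcal B$, remove from $V_0$ the indices with $|\xi_i|>1$, those with $|\beta_i|>1$, and the zero coordinate. Each of these three removals costs at most $r/20$ in $\sum\rho_i$, so the remaining set $V$ is large.

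For $i\in V$, the $i$-th factor of $\nu_{\xi+\beta}$ dominates $p_0$ times the law of $u_i+z_i$, for some $u_i$ independent of $z_i$. For a sign, take $u_i=0$, since both values have probability at least $1/(1+e^4)$. For a Gaussian, take $u_i$ uniform on the unit interval centered at its mean. Hence $\nu_{\xi+\beta}$ is the law of $u+z_R$, with $R$ as in \Cref{lem:sub} and $z$ independent of $(u,R)$. Given $(u,R)$, the function $q(u+z_R)-z_R^\top Mz_R$ is affine in $z_R$. By \Cref{lem:sub}, the inner integral has modulus at most $C\psi(s)$.

\emph{Proof of \eqref{eq:mult}.} Let all coordinates be signs, and take independent copies $(x,y)$ and $(x',y')$. We must bound $|\E e^{\ii sq(x)-\ii s'q(x')}|$. Outside the two bad events, $V=\{i\in V_0:|\xi_i|,|\xi_i'|\leq1\}$ is large. For $i\in V$, the pair $(x_i,x_i')$ takes each of the values $\pm(1,1)$ with conditional probability at least $p_0$. So, conditionally, we can write $(x,x')=(u+z_R,u'+z_R)$ as before. The quadratic part of the phase is $(s-s')z_R^\top Mz_R$, and \Cref{lem:sub} applies.
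\end{proof}

\subsubsection{Discarding High Frequencies}

Let $F(s)=|L_Q(w)|/(C_1L_Q(\theta))$ on $[h^{-1/2},T]$. For $|s|\geq1$ we have $\psi(s)\leq CU(s)^{-6}$. So, for a suitable absolute $C_1$, \Cref{lem:tilt} gives
\[
F(s)\leq(sh/r)^6,\qquad F(s)F(s')\leq\min\{d,1/(dh)\}^{-6}\quad\text{if }d=|s-s'|\geq1 .
\]
For $0<\lambda<1$, let $E_\lambda=\{s:F(s)>\lambda^6\}$. Its points exceed $\lambda r/h$, and the distance between any two of them is either less than $\lambda^{-2}$ or greater than $\lambda^2/h$. Cover $[0,T]$ by at most $2\lambda^{-2}$ intervals of length $\lambda^2/h$. Each meets $E_\lambda$ in a set of diameter at most $\lambda^{-2}$, so $E_\lambda$ has measure at most $2\lambda^{-4}$. Therefore
\[
\int_{h^{-1/2}}^TF(s)\frac{ds}s=\int_0^16\lambda^5\int_{E_\lambda}\frac{ds}s\,d\lambda\leq\frac{12h}r .
\]
The corresponding Gaussian integral is also $O(h/r)$, since $|\varphi(s)|\leq4/(rs^2)$ by \eqref{eq:phi}. Moreover, $\int_{|s|\leq h^{-1/2}}\psi\leq C/\sqrt r$. Combining these bounds with \eqref{eq:decay} and \Cref{lem:smooth}, we obtain for $X\in\{Q,G\}$
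\begin{align}\label{eq:inv}
\Pr[X\geq t]=\frac1{2\pi}\int_{|s|\leq h^{-1/2}}L_X(w)e^{-wt}\frac{ds}w+O\Big(\frac h{\sqrt r}L_X(\theta)e^{-\theta t}\Big).
\end{align}

\subsubsection{Comparing Moment Generating Functions}

Let $L_i(w)=\E e^{wq(g_1,\dots,g_i,z_{i+1},\dots,z_m)}$, so that $L_0=L_Q$ and $L_m=L_G$. We claim that for $|s|\leq T$,
\begin{align}\label{eq:swap}
L_i(w)=(1+a_i^2w^2)L_{i-1}(w)+O\big(a_i^2(|w|^3+|w|^4)\psi(s)L_{i-1}(\theta)\big).
\end{align}
Write $a=a_i$, $x=(g_1,\dots,g_{i-1},0,z_{i+1},\dots,z_m)$ and
\[
f(\zeta)=\E\exp\big(w(q(x)+M_{ii})+\zeta(Mx)_i\big).
\]
This function is entire, and it is even because $x$ is symmetric. We have
\[
L_{i-1}(w)=f(2w),\qquad L_i(w)=\E\big[e^{wM_{ii}(g_i^2-1)}f(2wg_i)\big].
\]
Since $\cosh\geq1$, we also have $\E e^{\theta(q(x)+M_{ii})}\leq L_{i-1}(\theta)$. Put $\Psi=\psi(s)L_{i-1}(\theta)$. By \eqref{eq:decay} and $\rho_i\leq a$, we get $|f(\zeta)|\leq C\Psi e^{2a(\operatorname{Re}\zeta)^2}$. Cauchy's estimates on circles of radius $a^{-1/2}$ give $|f^{(k)}(\zeta)|\leq Ca^{k/2}\Psi e^{4a(\operatorname{Re}\zeta)^2}$ for $k\leq4$. Thus, for real $u$,
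\[
f(2wu)=f(0)+2w^2u^2f''(0)+O\big(a^2|w|^4u^4e^{16\theta^2u^2}\Psi\big).
\]
Taylor's formula also gives
\[
\E e^{wM_{ii}(g_i^2-1)}=1+a^2w^2+O(a^3|w|^3),\qquad\E g_i^2e^{wM_{ii}(g_i^2-1)}=1+O(a|w|).
\]
Hence $L_i(w)-L_{i-1}(w)=a^2w^2f(0)+O(a^2(|w|^3+|w|^4)\Psi)$. Finally $f(0)=f(2w)+O(a|w|^2\Psi)$, which proves \eqref{eq:swap}.

Let $\gamma=\theta^2\eta$. At $s=0$, \eqref{eq:swap} shows that $L_i(\theta)$ increases with $i$ when $K$ is large, and that
\begin{align}\label{eq:real}
L_Q(\theta)\leq e^{-(1-o(1))\gamma}L_G(\theta).
\end{align}
Summing \eqref{eq:swap} and using \eqref{eq:decay} gives
\begin{align}\label{eq:mid}
|L_G(w)-L_Q(w)|\leq C\eta(|w|^2+|w|^4)\psi(s)L_G(\theta)\qquad(|s|\leq T).
\end{align}
Define $s_0>0$ by $e^{-c_1rs_0^2}=r^{-6}$, so that $rs_0^3=o(1)$. For $|s|\leq s_0$ we have $|w|\leq1$ and $\psi(s)\leq2e^{-c_1rs^2}$. There \eqref{eq:swap} and \eqref{eq:decay} imply
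\[
L_{i-1}(w)=e^{-a_i^2w^2}L_i(w)+O\big(a_i^2|w|^3\psi(s)L_G(\theta)\big).
\]
We iterate this, using $|e^{-vw^2}|\leq e^{\eta s^2}\leq e^{c_1rs^2/2}$ for $0\leq v\leq\eta$, and obtain
\begin{align}\label{eq:low}
L_Q(w)=e^{-\eta w^2}L_G(w)+O\big(\eta|w|^3e^{-c_1rs^2/2}L_G(\theta)\big)\qquad(|s|\leq s_0).
\end{align}

\subsubsection{Concluding for a Light Diagonal}

By \eqref{eq:saddle}, $\gamma=(1+o(1))\eta t^2/(4r^2)$. So it suffices to prove $\Pr[Q\geq t]\leq e^{-\alpha\gamma}\Pr[G\geq t]$.

If $\gamma\geq1$, then $\theta\sqrt r\geq1$. In this case \eqref{eq:inv}, \eqref{eq:decay}, \eqref{eq:real} and \eqref{eq:lower} give
\[
\Pr[Q\geq t]\leq\frac{CL_Q(\theta)e^{-\theta t}}{\theta\sqrt r}\leq Ce^{-(1+\alpha)\gamma/2}\Pr[G\geq t].
\]
Choose $\Gamma\geq1$ with $C\leq e^{(1-\alpha)\Gamma/2}$. This settles the case $\gamma\geq\Gamma$. Now fix $h_0=\frac12\min\{c_1,(1-\alpha)e^{-\Gamma}\}$.

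Suppose $\gamma\leq\Gamma$, and let $\Delta=\theta\eta/\sqrt r$. Subtract the two instances of \eqref{eq:inv} and divide by $Z$. There are three error terms.
\begin{itemize}
\item The remainders in \eqref{eq:inv} contribute $O(h/\sqrt r)=O(\Delta/(\theta r))$.
\item On $s_0\leq|s|\leq h^{-1/2}$ we have $\psi(s)\leq Cr^{-6}\max\{1,|s|\}^{-6}$. By \eqref{eq:mid}, this range contributes $O(\eta r^{-6})$.
\item The remainder in \eqref{eq:low} contributes $O(\eta(\theta^2+1/r)/\sqrt r)=O(\Delta(\theta+1/(\theta r)))$.
\end{itemize}
All three are $o(\Delta)$. Since $(1-e^{-\eta w^2})/w=\int_0^\eta we^{-vw^2}dv$, we are left with
\begin{align}\label{eq:diff}
\frac{\Pr[G\geq t]-\Pr[Q\geq t]}Z=\int_0^\eta\mathcal I(v)\,dv+o(\Delta),\qquad\mathcal I(v)=\frac1{2\pi}\int_{-s_0}^{s_0}w\varphi(s)e^{-vw^2}ds .
\end{align}
Let $\sigma_v^2=\sigma^2-2v\geq r$. By \eqref{eq:phi}, replacing $\varphi(s)$ by $e^{-\sigma^2s^2/2}$ changes $\mathcal I(v)$ by $O(\theta/r+r^{-3/2})$. Extending the integral to $\mathbb R$ changes it by $O(r^{-6})$. Both changes are $o(\theta/\sqrt r)$. The resulting Gaussian integral equals
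\[
\frac{\theta(1+2v/\sigma_v^2)}{\sqrt{2\pi}\,\sigma_v}\exp\Big(-v\theta^2-\frac{2v^2\theta^2}{\sigma_v^2}\Big)\geq\frac{\theta}{\sqrt{2\pi}\,\sigma}e^{-(1+2h)v\theta^2}.
\]
Substitute $u=v\theta^2$ and use $e^{-(1+2h)u}\geq e^{-u}-h$. Since $\Delta=\gamma/(\theta\sqrt r)$, \eqref{eq:diff} gives
\[
\Pr[G\geq t]-\Pr[Q\geq t]\geq\frac Z{\sqrt{2\pi}\,\theta\sigma}\big[1-e^{-\gamma}-(h+o(1))\gamma\big].
\]
The bracket is positive for large $K$, because $1-e^{-\gamma}\geq\gamma e^{-\Gamma}$. So \eqref{eq:upper} yields
\[
\frac{\Pr[Q\geq t]}{\Pr[G\geq t]}\leq e^{-\gamma}+(h+o(1))\gamma\leq e^{-\gamma}+(1-\alpha)e^{-\Gamma}\gamma\leq e^{-\alpha\gamma}.
\]

\subsubsection{Concluding for a Heavy Diagonal}

It remains to treat $h_0<h<1$. Let $u=t/\sqrt{2r}$. It suffices to bound the ratio of the tails by $e^{-\alpha hu^2/2}$.

Since $\|B\|_F^2=r(1-h)$, the sign version of \eqref{eq:bern} gives $\Pr[Q\geq t]\leq e^{-(1+h-o(1))u^2/2}$. By \eqref{eq:lower} and \eqref{eq:saddle}, the ratio is at most $C(1+u)e^{-(h-o(1))u^2/2}$. This suffices when $u\geq u_0$, for some $u_0$ depending only on $\alpha$ and $h_0$.

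Let $u\leq u_0$ and $v=u/\sqrt{1-h}$. We have $1/\|M\|_F=\sqrt2u/t$, $1/\|B\|_F=\sqrt2v/t$ and $t\geq K$. The classical Berry--Esseen theorem and \Cref{lem:BE} therefore give
\begin{align}\label{eq:BE}
\Pr[G\geq t]\geq\bar\Phi(u)-o(1)u,\qquad\Pr[Q\geq t]\leq\bar\Phi(v)+o(1)v.
\end{align}
Define $v_0>0$ by $v_0^{-2}=\frac12e^{-u_0^2/2}\bar\Phi(u_0)$. If $v\geq v_0$, Chebyshev's inequality gives $\Pr[Q\geq t]\leq v_0^{-2}\leq e^{-u_0^2/2}\Pr[G\geq t]$, as required.

Suppose $v\leq v_0$. The derivative of $e^{y^2/2}\bar\Phi(y)$ is negative and bounded away from zero on $[0,v_0]$. Since $v-u\geq h_0v/2$ and $v^2-u^2\geq hu^2$, it follows that
\[
\bar\Phi(v)\leq e^{-hu^2/2}\bar\Phi(u)-c'v,
\]
where $c'>0$ depends only on $h_0$ and $v_0$. For large $K$, the term $c'v$ absorbs both errors in \eqref{eq:BE}. This completes the proof of (c). \qed

\subsection{Proof of \Cref{thm:many}}

Apply \Cref{thm:one} to $M=I_n\otimes A$ with $t=n\epsilon$, and add the two tails. Here $Q=n\,\err_{H^{(n)}}(A)$, $G=n\,\err_{G^{(n)}}(A)$, $\|M\|=\|A\|$, $\|M\|_F^2=n\|A\|_F^2$ and $\sum M_{ii}^2=n\sum A_{ii}^2$. The second inequality in \eqref{eq:mom} follows by comparing cumulants, since $0\leq\tr A^k\leq\|A\|_F^k$ for $k\geq2$. \qed

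\subsection{Proof of \Cref{cor}}

The matrix $A\otimes J_k/k$ has the same non-zero eigenvalues as $A$. Its sign form equals $y^\top Ay$, where the $y_i$ are independent normalized sums of $k$ signs. Letting $k\to\infty$, the central limit theorem gives $p_H\geq p_G$. The upper bounds on $p_H$ follow from \Cref{thm:many}, whose range depends only on the spectrum.

It remains to show that $p_G\leq\delta$ implies $p_H\leq\delta$. Let $M=I_n\otimes A'/\|A\|$ and $r=n\cdot\mathrm{sr}(A)\geq K'\log(1/\delta)$, and let $K$ correspond to $\kappa=0$. Let $t_\delta$ be the least $t$ with $\Pr[|G|\geq t]\leq\delta$. For large $K'$, the Berry--Esseen theorem gives $\Pr[|G|\geq K]>1/2$. If also $K'\geq16K^2$, then \eqref{eq:bern} gives $\Pr[|G|\geq r/K]\leq2e^{-r/(8K^2)}\leq\delta$. So $K\leq t_\delta\leq r/K$, and \Cref{thm:one}(c) gives $\Pr[|Q|\geq t_\delta]\leq\delta$. The condition $p_G\leq\delta$ says that $n\epsilon\tr A/\|A\|\geq t_\delta$, so $p_H\leq\delta$. \qed

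\section{Conclusion}

On a PSD matrix, every two-sided guarantee for Gaussian probes transfers to Hutchinson's estimator. The transfer costs a universal factor in the failure probability in general, and nothing in the sub-Gaussian range. We leave open the problem of finding practical values of $C$ and $K$, and the question of whether the upper-tail comparison keeps the constant one beyond that range when the stable rank is large.

\end{document}
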